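\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Robust Nonlinear Least Squares Problems:\\
Short Proofs via Shifted Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the main results of Chen and
Kelley on the min-max model for robust nonlinear least squares. Their formula
for the value function follows from expanding one square. Their bound of
$O(\epsilon^{-2}+\delta^2\epsilon^{-3})$ evaluations for finding an $\epsilon$
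minimax critical point, where $\delta$ is the noise level, rests on the
descent inequality for a shifted residual $\|F(x)-b\|^2$, applied with two
values of $b$. We keep their hypotheses, smoothing function and smoothing
parameter, treat linesearch and trust-region steps in one argument, and obtain
explicit constants. The proof needs no Lipschitz constant for the gradient of
the smoothing function, and an example shows that a global one may not exist.

\medskip\noindent
\emph{Keywords:} robust least squares; min-max problems; smoothing; steepest
descent; evaluation complexity
\end{abstract}

\section{Introduction}

Let $F:\R^n\to\R^m$ be a residual map, and write $\|\cdot\|$ for the Euclidean
norm and the matrix norm it induces. To protect the least squares problem
$\min_x\|F(x)\|^2$ against errors in the data, \citet{CK} replace it by
\begin{equation}\label{minmax}
\min_{x}\max_{y\in\Omega} f(x,y):=\|F(x)-Cy\|^2,
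\qquad \Omega=\{y\in\R^r:\|y\|_\infty\le\delta\}.
\end{equation}
The columns $c_1,\dots,c_r$ of $C\in\R^{m\times r}$ are the directions of the
errors and $\delta\ge0$ is their size. For linear residuals, worst-case models
of this kind were studied by \citet{EL}.

The main result of \citet{CK} has two parts, both for a matrix $C$ with
orthogonal columns. The first (their Theorem~2.1) is the formula
\begin{equation}\label{value}
\varphi(x):=\max_{y\in\Omega}f(x,y)=\psi(x)+\delta^2\|C\|_F^2,
\qquad \psi(x):=\|F(x)\|^2+2\delta\|C^\top F(x)\|_1,
\end{equation}
where $\|C\|_F$ is the Frobenius norm. The second (the theorem in their \S4.3)
is a complexity bound. If $F'^\top F$ and $F'$ are Lipschitz continuous, then
steepest descent with a linesearch or a trust region, applied to
\begin{equation}\label{Psi}
\Psi(x)=\|F(x)\|^2+2\delta\sum_{i=1}^r\sqrt{(c_i^\top F(x))^2+4\mu^2},
\qquad \mu=\frac{\epsilon}{8r\delta},
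\end{equation}
finds an $\epsilon$ minimax critical point of \eqref{minmax} within
$O(\epsilon^{-2}+\delta^2\epsilon^{-3})$ evaluations of $F$ and $F'$.

We prove both parts from first principles, with two simplifications.
\begin{itemize}
\item The original proof of \eqref{value} uses a QR factorization, splits the
residual with an orthogonal projector, solves a reduced problem and recombines
the pieces. None of this is needed, because $f$ is already separable in $y$.

\item The original proof of the complexity bound asserts a Lipschitz constant
for $\nabla\Psi$ and then quotes the theory of smooth minimization. We instead
bound $\Psi$ from above by two ordinary least squares functions
$\|F(\cdot)-b\|^2$, to which the hypotheses apply directly. This avoids any
estimate of $\|F'\|$ or of the variation of $\nabla\Psi$.
\end{itemize}

Bounds of order $\epsilon^{-3}$ are known for smoothing methods in related
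settings. See \citet{DP} for a smoothed prox-linear method and \citet{BW} for
linear inner maps. The argument closest to ours is that of
\citet[Theorem~4.7]{YLY}, who obtain a one-sided descent inequality for a
Moreau envelope composed with a smooth map by holding the proximal point
fixed. They assume that the map is bounded and Lipschitz continuous, and we
assume neither. Methods that solve a nonsmooth convex subproblem in each
iteration need only $O(\epsilon^{-2})$ evaluations \citep{CGT,DP}, but those
results do not concern steepest descent on $\Psi$.

Our tools are classical. The tangent bound for the square root is the majorant
behind iteratively reweighted least squares \citep[see][]{Beck}. Expressing a
smoothed gradient through a feasible dual vector follows \citet{Nes05}, and
accepted and rejected steps are counted in the usual way \citep{CGT,Nes13}.
What we add is their combination with the two shifts in
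Proposition~\ref{prop}.

\subsection{Solution concepts}

A pair $(x,y)\in\R^n\times\Omega$ is a {\bf global minimax point} of
\eqref{minmax} if $x$ minimizes $\varphi$ and $y$ maximizes $f(x,\cdot)$ over
$\Omega$. For differentiable $F$, linearizing the smooth parts of $\psi$ gives
\[
\ell(x,s)=\|F(x)\|^2+2F(x)^\top F'(x)s+2\delta\|C^\top(F(x)+F'(x)s)\|_1 .
\]
As in \citet{CK}, who use the criticality measure of \citet{CGT}, the pair
$(x,y)$ is an {\bf $\epsilon$ minimax critical point} of \eqref{minmax} if
\begin{equation}\label{critical}
\ell(x,0)-\min_{\|s\|\le1}\ell(x,s)\le\epsilon
\qquad\text{and}\qquad
y\in\mathop{\rm argmax}_{z\in\Omega}f(x,z).
\end{equation}

\subsection{Example}\label{sec:example}

Lipschitz continuity of $F'^\top F$ and $F'$ does not make $\nabla\Psi$
globally Lipschitz continuous. Take $n=r=1$, $m=2$, $C=(0,1)^\top$, $\delta>0$
and
\[
F(x)=x(\cos\sqrt x,\ \sin\sqrt x)^\top\qquad (x\ge1),
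\]
and continue $F$ to $x<1$ along its tangent line at $1$. For $x>1$ we have
$F'(x)^\top F(x)=x$ and $\|F''(x)\|^2=(1+9/x)/16\le1$, so both $F'^\top F$ and
$F'$ are Lipschitz continuous on $\R$. At $x_k=(k\pi)^2$ the function
$C^\top F(x)=x\sin\sqrt x$ vanishes, and the square of its derivative is
$x_k/4$. Therefore
\[
\Psi''(x_k)=2+\frac{\delta x_k}{4\mu}\longrightarrow\infty .
\]
Thus the Lipschitz constant asserted in \citet[\S4.2]{CK} requires a further
hypothesis or a localization argument. Their theorem is nevertheless true, and
the proof below covers this example.

In \S\ref{sec:value} we prove formula \eqref{value}, and in
\S\ref{sec:smooth} we prove the complexity bound.

\section{The value function}\label{sec:value}

\begin{assumption}\label{ass:C}
The columns of $C$ are pairwise orthogonal.
\end{assumption}

Chen and Kelley assume that $C=QR$, where $Q^\top Q=I$ and $R$ is diagonal with
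positive diagonal entries. In that case $C^\top C=R^2$, so
Assumption~\ref{ass:C} holds. Define $\hat y(x)\in\Omega$ by
\[
\hat y_i(x)=\begin{cases}-\delta&\text{if } c_i^\top F(x)\ge0,\\
\phantom{-}\delta&\text{otherwise,}\end{cases}\qquad i=1,\dots,r.
\]

\begin{theorem}\label{thm:value}
Under Assumption~\ref{ass:C}, formula \eqref{value} holds for every $x$, and
the maximum is attained at $\hat y(x)$.
\end{theorem}

\begin{proof}
By orthogonality,
\[
f(x,y)=\|F(x)\|^2+\sum_{i=1}^r\bigl(-2y_i\,c_i^\top F(x)+y_i^2\|c_i\|^2\bigr).
\]
For $|y_i|\le\delta$ the $i$th summand is at most
$2\delta|c_i^\top F(x)|+\delta^2\|c_i\|^2$, with equality at
$y_i=\hat y_i(x)$. Summing over $i$ gives \eqref{value}.
\end{proof}

In particular, every minimizer $x^*$ of $\psi$ yields a global minimax point
$(x^*,\hat y(x^*))$.

\begin{remark}
In the displayed definition of an $\epsilon$ minimax critical point in
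\citet{CK}, the residual in the condition on $y$ is multiplied by $C^\top$.
The vector $\hat y(x)$ satisfies that version as well, since it maximizes the
modulus of each component $c_i^\top F(x)-\|c_i\|^2y_i$ of $C^\top(F(x)-Cy)$.
\end{remark}

\section{Smoothing and complexity for problem (\ref{minmax})}\label{sec:smooth}

Throughout this section $\epsilon>0$ is fixed and $F$ satisfies the standing
hypothesis of \citet[\S4.2]{CK}.

\begin{assumption}\label{ass:F}
$F$ is continuously differentiable, and $F'^\top F$ and $F'$ are Lipschitz
continuous on $\R^n$ with constants $L_1$ and $L_2$, respectively.
\end{assumption}

For a fixed $b\in\R^m$, the gradient $2F'^\top F-2F'^\top b$ of
$\|F(\cdot)-b\|^2$ has Lipschitz constant $2(L_1+L_2\|b\|)$. Integrating it
along the segment from $x$ to $x+s$ gives
\begin{equation}\label{shift}
\|F(x+s)-b\|^2\le\|F(x)-b\|^2+2(F(x)-b)^\top F'(x)s+(L_1+L_2\|b\|)\|s\|^2 .
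\end{equation}
The two Lipschitz conditions are used only through this inequality.

\subsection{Smoothing function}

Put $\eta=\epsilon/(2r)$ and $\beta=\delta\sqrt r\,\|C\|$. Moving the factor
$2\delta$ under the square roots in \eqref{Psi}, we have
\[
\Psi(x)=\|F(x)\|^2+\sum_{i=1}^r w_i(x),\qquad
w_i(x)=\sqrt{t_i(x)^2+\eta^2},\qquad t_i(x)=2\delta\,c_i^\top F(x).
\]
This form also defines $\Psi$ when $\delta=0$. Since
$\eta\le w_i\le|t_i|+\eta$,
\begin{equation}\label{sandwich}
\|F(x)\|^2\le\Psi(x)-\epsilon/2\le\psi(x).
\end{equation}

Part (i) below is the key step. Part (ii) corresponds to Proposition~4.1 of
\citet{CK}.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass:F} hold, let $\|F(x)\|\le\rho$, and set
$g=\nabla\Psi(x)$ and
\begin{equation}\label{K}
K=L_1+\beta L_2+\frac{4\beta^2}{\epsilon}(L_1+\rho L_2).
\end{equation}
Then for all $s\in\R^n$,
\begin{enumerate}
\item[\rm(i)] $\Psi(x+s)\le\Psi(x)+g^\top s+K\|s\|^2$;
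\item[\rm(ii)] $\ell(x,0)-\ell(x,s)\le-g^\top s+\epsilon/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t_i=t_i(x)$ and $w_i=w_i(x)$, and let $y_i=-\delta t_i/w_i$. Then
$y\in\Omega$, so $\|Cy\|\le\beta$, and the chain rule gives
\[
g=2F'(x)^\top(F(x)-Cy).
\]

(i) Let $d=F(x+s)-F(x)$, so that $t_i(x+s)=t_i+2\delta c_i^\top d$. By the
concavity of the square root,
\[
w_i(x+s)-w_i\le\frac{w_i(x+s)^2-w_i^2}{2w_i}
=-2y_i\,c_i^\top d+\frac{2\delta^2(c_i^\top d)^2}{w_i}.
\]
Sum over $i$, use $w_i\ge\epsilon/(2r)$, and add $\|F(x+s)\|^2-\|F(x)\|^2$ to
both sides. The result is
\[
\Psi(x+s)-\Psi(x)\le
\Bigl(\|F(x+s)-Cy\|^2-\|F(x)-Cy\|^2\Bigr)
+\frac{4\beta^2}{\epsilon}\|F(x+s)-F(x)\|^2 .
\]
By \eqref{shift} with $b=Cy$, the term in parentheses is at most
$g^\top s+(L_1+\beta L_2)\|s\|^2$. By \eqref{shift} with $b=F(x)$, we have
$\|F(x+s)-F(x)\|^2\le(L_1+\rho L_2)\|s\|^2$. This proves (i).

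(ii) Apply $-\delta\|v\|_1\le y^\top v$ to $v=C^\top(F(x)+F'(x)s)$. Since
$2y_i\,c_i^\top F(x)=-t_i^2/w_i$, we get
\[
\ell(x,0)-\ell(x,s)\le-g^\top s+\sum_{i=1}^r\Bigl(|t_i|-\frac{t_i^2}{w_i}\Bigr).
\]
Each summand is at most $w_i-t_i^2/w_i=\eta^2/w_i\le\eta$, and
$r\eta=\epsilon/2$.
\end{proof}

\subsection{Complexity for minimax problem (\ref{minmax})}

We state steepest descent in a form that contains both safeguards.

\begin{algo}\label{alg}
Choose $x_0\in\R^n$, $\tau_0>0$, $\sigma\in(0,1)$ and $q>1$. Set $x=x_0$ and
$\tau=\tau_0$, and repeat the following steps.
\begin{enumerate}
\item Let $g=\nabla\Psi(x)$. If $\|g\|\le\epsilon/2$, return $(x,\hat y(x))$.
\item Let $s$ be a positive multiple of $-g$ with
$\tau\epsilon/2\le\|s\|\le\tau\|g\|$.
\item If $\Psi(x+s)\le\Psi(x)-\sigma\|g\|\|s\|$, accept the step: replace $x$
by $x+s$ and $\tau$ by any number in $[\tau,q\tau]$. Otherwise reject it and
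replace $\tau$ by $\tau/q$.
\end{enumerate}
\end{algo}

The longest choice, $s=-\tau g$, is the Armijo backtracking linesearch with the
step size carried from one iteration to the next. The shortest choice is the
trust-region method with the linear model $\Psi(x)+g^\top s$ and radius
$\tau\epsilon/2$, and Step~3 is then the usual ratio test.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{ass:C} and~\ref{ass:F} hold. Let $K$ be given by \eqref{K}
with $\rho=\sqrt{\psi(x_0)}$, and let $M=\max\{1/\tau_0,\ qK/(1-\sigma)\}$. Then
Algorithm~\ref{alg} returns an $\epsilon$ minimax critical point of
\eqref{minmax} after at most
\begin{equation}\label{count}
1+\frac{8M\psi(x_0)}{\sigma\epsilon^2}+\log_q(M\tau_0)
\end{equation}
evaluations of each of $F$ and $F'$. For $\epsilon\le1$ this number is
$O(\epsilon^{-2}+r\delta^2\epsilon^{-3})$, with a constant that depends only on
$\sigma,q,\tau_0$ and on upper bounds for $L_1$, $L_2$, $\|C\|$ and
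$\psi(x_0)$. For fixed $r$ it is $O(\epsilon^{-2}+\delta^2\epsilon^{-3})$.
\end{theorem}

\begin{proof}
A returned pair satisfies \eqref{critical} by Proposition~\ref{prop}(ii) and
Theorem~\ref{thm:value}. It remains to count the steps.

The value of $\Psi$ never increases. By \eqref{sandwich}, its total decrease is
at most $\psi(x_0)$, and every iterate satisfies $\|F(x)\|\le\rho$. Hence
Proposition~\ref{prop}(i) and $\|s\|\le\tau\|g\|$ give
\[
\Psi(x+s)\le\Psi(x)-(1-K\tau)\|g\|\|s\|
\]
for every trial step. A step can thus be rejected only if $K\tau>1-\sigma$, so
$\tau\ge1/M$ throughout. Each accepted step therefore lowers $\Psi$ by at least
$\sigma\epsilon^2/(4M)$. Moreover, after $N_a$ accepted and $N_r$ rejected
steps we have $1/M\le\tau\le\tau_0q^{N_a-N_r}$. Consequently
\[
N_a\le\frac{4M\psi(x_0)}{\sigma\epsilon^2},\qquad
N_r\le N_a+\log_q(M\tau_0).
\]
So the algorithm stops, and it evaluates $F$ and $F'$ at no more than
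$1+N_a+N_r$ points. This is \eqref{count}. Finally, for $\epsilon\le1$ we have
$\beta\le1+\beta^2/\epsilon$, so that $M=O(1+r\delta^2/\epsilon)$, and the
logarithm in \eqref{count} is $O(M)$.
\end{proof}

\begin{remark}
If the initial trust-region radius $\Delta_0$ is chosen independently of
$\epsilon\le1$, then $\tau_0=2\Delta_0/\epsilon$. Compared with
$\tau_0=2\Delta_0$, this does not increase $M$ and adds at most
$\log_q(1/\epsilon)$ to \eqref{count}, so the order of the bound is the same.
\end{remark}

\section{Conclusion}

We have proved the value function formula and the
$O(\epsilon^{-2}+\delta^2\epsilon^{-3})$ complexity bound of \citet{CK} under
their hypotheses. The formula expresses the separability of $f$ in $y$. The
bound comes from inequality \eqref{shift}, used once with a feasible
perturbation $Cy$ as the shift and once with the current residual $F(x)$. The
argument needs no boundedness of $F$, of $F'$ or of a level set, and it applies
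when $\nabla\Psi$ is not globally Lipschitz continuous, as in
\S\ref{sec:example}.

\end{document}
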